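\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Nonconvex Federated Learning on Riemannian Manifolds\\ with a Privacy Loss Bounded Uniformly in the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy guarantee of the Riemannian federated learning method PriRFed, due to Huang, Huang, Jawanpuria and Mishra, diverges with the number of rounds. So do its later refinements. We prove a guarantee for the returned model that stays bounded, for arbitrary smooth nonconvex losses on a compact manifold. Let $n$ be the total number of records, and let $B$ be the product of the inverse temperature of the noise, the Lipschitz constant of the losses and the diameter. Under nonnegative Ricci curvature, the privacy budget is $\tilde O(B^{3/2}/n)$ plus a term governed by the sum of the squared step sizes. With suitable Robbins--Monro steps, one calibration therefore protects the output after any number of rounds, while the output converges in law to a Gibbs distribution. The bound is polynomial in $B$, although the mixing time may be exponential. We also prove that the exponent $3/2$ is optimal. The results allow any number of local steps and participating agents, with DP-RSGD or DP-RSVRG as the local procedure.
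\end{abstract}

\section{Introduction}

We study the privacy of the model produced by a federated method for
\begin{equation}\label{prob}
\min_{x\in\M} f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\frac Nn\sum_{z\in D_i}f(x,z).
\end{equation}
Here $\M$ is a compact Riemannian manifold, and each of the $N$ agents holds a dataset $D_i$ of $n/N$ records. Principal component analysis on a sphere or a Grassmann manifold is a typical instance. Geodesically convex functions on such manifolds are constant, so the problem is inherently nonconvex.

Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} introduced PriRFed to solve problems like~\eqref{prob} under differential privacy (DP). Their privacy theorem~\cite[Theorem~4.2]{HHJM24} considers $T$ rounds, in each of which $s$ agents run an $(\epsilon,\delta)$-DP local procedure. It assigns to the output the budget
\begin{equation}\label{old}
\epsilon'=\min\Big\{T\tilde\epsilon,\ \sqrt{2T\log(1/\hat\delta)}\,\tilde\epsilon+T\tilde\epsilon(e^{\tilde\epsilon}-1)\Big\},\qquad \tilde\epsilon=\log\Big(1+\frac sN(e^{s\epsilon}-1)\Big).
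\end{equation}
This tends to infinity with $T$. That is a serious restriction for nonconvex problems, where leaving a poor local minimum may take a very long run. We determine how much the returned model can reveal when the steps are small and the length of the run is unrestricted.

\subsection{Related work}

\paragraph{In Euclidean space.}
Record-level guarantees for federated learning are usually obtained by composition over the rounds; see, e.g.,~\cite{NBD22}. Feldman et al.~\cite{FMTT18} showed that hiding the intermediate iterates amplifies privacy. The privacy loss of the last iterate is bounded in time for strongly convex losses~\cite{CYS21} and for convex losses on a bounded domain~\cite{AT22,BSA24}. Sun et al.~\cite{Sun24} apply the interpolation technique of~\cite{BSA24} to federated methods that add noise at upload.

For nonconvex losses we know of two routes to bounds that are uniform in time. One uses mixing, through contraction coefficients~\cite{AD23} or, in work on stability, through a log-Sobolev inequality~\cite{LLQ20}. It pays for the mixing time, which is in general exponential in the inverse temperature. The other uses shifted divergences~\cite{CL25}. It pays for moving an iterate across the domain against an expanding drift, and this cost does not vanish as $n$ grows. At stationarity, the Langevin diffusion samples from the exponential mechanism~\cite{MT07}, but this says nothing about the period before mixing. Harel et al.~\cite{HWV25} bound the generalization error of the diffusion at all times without mixing. They do not obtain DP.

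\paragraph{On manifolds.}
PriRFed combines the tangent mean of Li and Ma~\cite{LM22} with the local procedures DP-RSGD~\cite{HMJG22} and DP-RSVRG~\cite{UHJM23}. The sharpest accounting for private Riemannian federated learning that we know is the $f$-DP analysis of Pautrel et al.~\cite{PBG26}. It improves on~\eqref{old} and protects the entire transcript, but it still composes over all rounds. Chang et al.~\cite{CJMH26} relate the privacy of heat diffusion mechanisms to Ricci curvature.

\subsection{Our work and main contributions}

Let $\alpha_t$ and $\sigma_t$ be the step size and noise scale in round $t$. We keep the inverse temperature $\beta=2s/(\alpha_t\sigma_t^2)$ fixed, as it is automatically when both are constant. Put $B=\beta L_fR$, where $L_f$ is the Lipschitz constant of the losses and $R$ is the diameter of $\M$.

\begin{itemize}
\item We prove that the output of PriRFed is $(\epsilon',\delta)$-DP with
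\[
\epsilon'=O\Big(\frac Bn\sqrt{\big(B+\log\tfrac1\delta\big)\log\tfrac1\delta}\Big)+\tilde O\Big(\Big(\sum_{t<T}\alpha_t^2\Big)^{1/2}\Big)
\]
when the Ricci curvature is nonnegative and $\epsilon'\le1$. Theorem~\ref{th:main} covers every compact manifold. The constant in the first term is absolute, and that in the second is polynomial in the parameters. Composition gives a budget that grows like $(\sum_{t<T}\alpha_t)^{1/2}$. Under Robbins--Monro step sizes that quantity diverges, whereas ours stays bounded. For constant step sizes we also obtain a bound that is uniform in $T$.
\item We prove that the order $B^{3/2}/n$ is attained on the flat three-dimensional torus (Theorem~\ref{th:lower}). The limiting Gibbs distribution has budget $2B/n$. A model released before mixing can thus leak a factor of order $\sqrt B$ more than one released after mixing.
\item Under the same calibration, we show that the output converges in law to the Gibbs distribution, and we bound its global excess risk (Theorem~\ref{th:conv}). It follows that no analysis protecting all the iterates can give a bounded budget.
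\end{itemize}

As far as we know, even in flat space this is the first privacy bound for general nonconvex losses that is uniform in time, polynomial in $B$, and of order $1/n$. The key step is to integrate by parts in Duhamel's formula, so that only the range of the changed loss appears. Two entropy identities, one forward and one backward in time, then control what remains.

The scope differs from that of~\eqref{old} in three ways. We treat the two local procedures analyzed in~\cite{HHJM24}, rather than an arbitrary one. Our guarantee concerns the returned model; against parties who see the messages, the existing guarantees continue to apply. Finally, the second term does not decrease with $n$, so the improvement is for long runs with small steps.

\subsection{Outline}

Section~\ref{sec:prel} fixes the assumptions and tools, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:priv} contains the privacy guarantee and the lower bound. Section~\ref{sec:conv} treats convergence, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

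\section{Preliminaries}\label{sec:prel}

From here on, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

\paragraph{Riemannian geometry.}
We write $\nabla$ for the Riemannian gradient, $\Delta$ for the Laplace--Beltrami operator, and $\Gamma_x^y$ for parallel translation along a minimizing geodesic. On the cut locus, $\Exp_x^{-1}$ denotes a measurable choice of a shortest preimage.

\begin{assumption}\label{ass:M}
The manifold $\M$ is compact, connected and without boundary. It has dimension $d$, diameter $R$, and Ricci curvature at least $-\kappa$, where $\kappa\ge0$.
\end{assumption}

The convergence analysis in~\cite{HHJM24} assumes that all iterates lie in a compact set. Since Gaussian noise reaches every open set, this can hold with probability one only if $\M$ is compact. We let $m$ be the normalized volume and $\lambda_1>0$ the spectral gap of $\Delta$.

For $u,v\in\mathrm T_x\M$ and $y=\Exp_x(u)$, put $F_x(u,v)=\Exp_x^{-1}(\Exp_y(\Gamma_x^yv))$. We fix a length $r_0>0$, less than half the injectivity radius, such that for all $x$,
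\begin{equation}\label{r0}
F_x(u,0)=u,\qquad \|\mathrm D_vF_x(u,v)-I\|\le (r/r_0)^2\qquad\text{whenever }\|u\|,\|v\|\le r\le r_0.
\end{equation}
Such a length exists. In normal coordinates at $x$, the Christoffel symbols are at most a constant times $r$ on the ball of radius $2r$, uniformly in $x$ by compactness. Hence $\Gamma_x^y-I$ and the coefficients of the linearized geodesic equation are at most a constant times $r^2$.

\paragraph{Function classes.}
We use the Lipschitz and smoothness conditions of~\cite{HHJM24}.

\begin{assumption}\label{ass:f}
For every possible record $z$ and all $x,y\in\M$,
\[
\|\nabla f(x,z)\|\le L_f,\qquad \|\nabla f(x,z)-\Gamma_y^x\nabla f(y,z)\|\le L_g\,\dist(x,y).
\]
\end{assumption}

\paragraph{Differential privacy.}
For probability laws, write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are so related whenever the datasets $D$ and $D'$ differ by the replacement of one record.

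On $\M$ it is equivalent to test the two inequalities on smooth functions with values in $(0,1]$. The relation is preserved by measurable maps, by mixtures with common weights, and by weak limits. It implies $\TV(P,Q)\le\epsilon+\delta$. Iterating the definition gives
\begin{equation}\label{chain}
P_{j-1}\approx_{\epsilon_j,\delta_j}P_j\ \ (1\le j\le J),\quad \sum_j\epsilon_j\le1\qquad\Longrightarrow\qquad P_0\approx_{\sum\epsilon_j,\ e\sum\delta_j}P_J.
\end{equation}

\begin{theorem}[Composition; see~\cite{KOV17}]\label{th:comp}
Consider two finite random sequences whose $j$-th terms, given any common history, have $(\epsilon_j,\delta_j)$-close laws. Then the joint laws are $(\sum\epsilon_j,\sum\delta_j)$-close. For every $\hat\delta\in(0,1)$ they are also close with parameters
\[
\Big(\tfrac12\sum\epsilon_j^2+\sqrt{2\log(1/\hat\delta)\sum\epsilon_j^2},\ \ \hat\delta+\sum\delta_j\Big).
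\]
\end{theorem}

\paragraph{Langevin diffusions.}
For a potential $V$ with Lipschitz gradient, let $\LL=\Delta-\langle\nabla V,\nabla\cdot\rangle$ and $P_\tau=e^{\tau\LL}$. This semigroup is reversible for the probability measure $\pi\propto e^{-V}m$, and
\[
\int g\,\LL w\dd\pi=-\int\langle\nabla g,\nabla w\rangle\dd\pi .
\]
We write $p_\tau(x,y)$ for its symmetric transition density with respect to $\pi$. For $P^0_\tau=e^{\tau\Delta}$ we need the following inequality.

\begin{theorem}[Harnack inequality~\cite{Wan97}]\label{th:wang}
Under Assumption~\ref{ass:M}, for $a>1$ and bounded $\varphi\ge0$,
\[
(P^0_\tau\varphi(x))^a\le P^0_\tau(\varphi^a)(y)\,\exp\Big(\frac{a\kappa\,\dist^2(x,y)}{2(a-1)(1-e^{-2\kappa\tau})}\Big),
\]
where the case $\kappa=0$ is understood as a limit.
\end{theorem}

\section{Private federated learning at a fixed temperature}\label{sec:alg}

PriRFed starts at a point $x^{(0)}$ that does not depend on the data. In round $t$, the server sends $x=x^{(t)}$ to a uniformly random set $\mathcal S_t$ of $s$ agents. Each of them sets $y_{i,0}=x$ and takes $K$ local steps
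\[
y_{i,k+1}=\Exp_{y_{i,k}}\big(-\alpha_t(g_{i,k}+\sigma_t\xi_{i,k})\big),\qquad k=0,\dots,K-1,
\]
where $\xi_{i,k}$ is a fresh standard Gaussian tangent vector. The server then forms the tangent mean
\[
x^{(t+1)}=\Exp_x\Big(\frac1s\sum_{i\in\mathcal S_t}\Exp_x^{-1}(y_{i,K})\Big).
\]
The output is $x^{(T)}$. This is Option~1 of~\cite[Algorithm~1]{HHJM24}. We take the clipping thresholds to be at least $L_f$, so that clipping is inactive.

In DP-RSGD, $g_{i,k}$ is the average gradient at $y_{i,k}$ over a uniform minibatch of any size. In DP-RSVRG,
\[
g_{i,k}=\nabla f(y_{i,k},z)-\Gamma_{\tilde y}^{y_{i,k}}\big(\nabla f(\tilde y,z)-\nabla f_i(\tilde y)\big),
\]
where $z$ is uniform in $D_i$, the snapshot $\tilde y$ is one of $y_{i,0},\dots,y_{i,k}$, and $K$ counts all inner steps.

Let $\bar g_{i,k}$ be the gradient of the same minibatch at $x$ in the first case, and $\nabla f_i(x)$ in the second. It does not depend on the Gaussian noise of the round. Assumption~\ref{ass:f} gives
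\begin{equation}\label{local}
\|g_{i,k}\|\le3L_f,\qquad \|\bar g_{i,k}\|\le L_f,\qquad \E\,\bar g_{i,k}=\nabla f_i(x),\qquad \|\Gamma_{y_{i,k}}^xg_{i,k}-\bar g_{i,k}\|\le5L_gr,
\end{equation}
where the last bound holds if $y_{i,0},\dots,y_{i,k}$ lie within distance $r\le r_0$ of $x$. For DP-RSVRG it follows from $\|g_{i,k}-\nabla f_i(y_{i,k})\|\le2L_g\dist(y_{i,k},\tilde y)$. We use no other property of the directions $g_{i,k}$.

\begin{assumption}\label{ass:beta}
There is $\beta>0$ such that $\alpha_t\sigma_t^2=2s/\beta$ for all $t$, and $\beta L_fR\ge1$.
\end{assumption}

The last condition can always be met by enlarging $L_f$. We use the constants
\begin{equation}\label{const}
G=\beta L_f,\quad B=GR,\quad H=3B+2\kappa R^2,\quad \tau_0=\frac{2R}G,\quad A=s^2K^2\Big(L_g+\frac1{\beta r_0^2}\Big)+K\beta L_f^2.
\end{equation}
Assumptions~\ref{ass:M}, \ref{ass:f} and~\ref{ass:beta} are in force in the rest of the paper.

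\section{Privacy guarantee analysis}\label{sec:priv}

Round $t$ approximates the diffusion with potential $V=\beta f$, run for time $K\alpha_t/\beta$. We first analyze this diffusion and then transfer the result to the algorithm.

\subsection{Privacy of the diffusion at all times}

In this subsection $V$ is any potential with $\|\nabla V\|\le G$. The following lemma is the only place where the curvature bound enters the privacy analysis.

\begin{lemma}\label{lem:kernel}
For $\tau\ge\tau_0$ and all $x,y\in\M$,
\[
p_\tau(x,y)\le e^H,\qquad \TV(P_\tau(x,\cdot),\pi)\le\exp\big(H-\lambda_1e^{-B}(\tau-\tau_0)\big).
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of the diffusion on $[0,u]$ has a density $Z$ with respect to that of the diffusion with $V=0$. This density is the stochastic exponential of a martingale with quadratic variation at most $G^2u/2$, so $\E Z^3\le e^{3G^2u/2}$. For $\varphi\ge0$, apply H\"older's inequality, and then Theorem~\ref{th:wang} with $a=4/3$, integrated over $y$. Since $b/(1-e^{-b})\le1+b$, we obtain
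\[
(P_u\varphi(x))^2\le e^{G^2u}\big(P_u^0(\varphi^{3/2})(x)\big)^{4/3}\le e^{G^2u+R^2/u+2\kappa R^2}\int\varphi^2\dd m .
\]
The oscillation of $V$ is at most $B$, so $m\le e^B\pi$. Taking $u=R/G=\tau_0/2$ gives $\|p_{\tau_0/2}(x,\cdot)\|^2_{L^2(\pi)}\le e^H$. The first claim follows from symmetry, the Cauchy--Schwarz inequality and the semigroup property. By the Holley--Stroock perturbation principle~\cite{BGL14}, the spectral gap of $\LL$ is at least $\lambda_1e^{-B}$. This gives the second claim.
\end{proof}

Define
\[
\Psi(p)=p\sqrt{\log(1/p)\,\big(H+\log(1/p)\big)},\qquad p\in[0,1],
\]
with $\Psi(0)=0$. It is concave, being the geometric mean of the nonnegative concave functions $p\log(1/p)$ and $Hp+p\log(1/p)$. The two identities in the next proof are the classical entropy formulas for a conditioned diffusion and its time reversal; cf.~\cite{Fol85}.

\begin{lemma}\label{lem:entropy}
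Let $V$ and $\varphi:\M\to(0,1]$ be smooth, and fix $x$ and $\tau>0$. Put $p=P_\tau\varphi(x)$, $g_u=p_u(x,\cdot)$ and $w_u=P_{\tau-u}\varphi$. Then
\begin{align}
\int_0^\tau\!\!\int g_u\frac{\|\nabla w_u\|^2}{w_u}\dd\pi\dd u&\le p\log(1/p),\label{e1}\\
\int_{\tau_0}^\tau\!\int\|\nabla g_u\|\,\|\nabla w_u\|\dd\pi\dd u&\le\Psi(p)&&\text{if }\tau\ge\tau_0,\label{e2}\\
|\LL P_\tau\varphi(x)|&\le\frac2\tau\,\Psi(P_\tau\varphi(x))&&\text{if }\tau\ge2\tau_0.\label{e3}
\end{align}
\end{lemma}

\begin{proof}
We have $\partial_ug_u=\LL g_u$, $\partial_uw_u=-\LL w_u$ and $\int g_uw_u\dd\pi=p$. The chain rule and the symmetry of $\LL$ give
\[
\frac{\mathrm d}{\mathrm du}\int g_uw_u\log w_u\dd\pi=\int g_u\frac{\|\nabla w_u\|^2}{w_u}\dd\pi,\qquad
\frac{\mathrm d}{\mathrm du}\int w_ug_u\log g_u\dd\pi=-\int w_u\frac{\|\nabla g_u\|^2}{g_u}\dd\pi .
\]
The integral $\int g_uw_u\log w_u\dd\pi$ tends to $p\log p$ as $u\to0$, and it is nonpositive at $u=\tau$. This proves~\eqref{e1}.

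The integral $\int w_ug_u\log g_u\dd\pi$ is at most $pH$ at $u=\tau_0$, by Lemma~\ref{lem:kernel}. At $u=\tau$, Jensen's inequality bounds it below by $p\log(p/\int\varphi\dd\pi)\ge p\log p$. Hence
\[
\int_{\tau_0}^\tau\!\int w_u\frac{\|\nabla g_u\|^2}{g_u}\dd\pi\dd u\le p\big(H+\log(1/p)\big).
\]
Together with~\eqref{e1} and the Cauchy--Schwarz inequality, this proves~\eqref{e2}.

Finally, for every $u\in(0,\tau)$,
\[
\LL P_\tau\varphi(x)=\int g_u\LL w_u\dd\pi=-\int\langle\nabla g_u,\nabla w_u\rangle\dd\pi .
\]
Averaging over $u\in[\tau_0,\tau]$ and using~\eqref{e2} gives~\eqref{e3}.
\end{proof}

By continuity, \eqref{e3} also holds for smooth $\varphi$ with values in $[0,1]$.

\begin{theorem}[Privacy of the diffusion]\label{th:diff}
Let $P$ and $P'$ be the semigroups of potentials $V$ and $V'$ such that $\|\nabla V\|,\|\nabla V'\|\le G$ and $\|\nabla(V'-V)\|\le2G/n$. Then for every $x\in\M$, $\tau>0$ and $\delta\in(0,1)$,
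\[
P_\tau(x,\cdot)\approx_{\epsilon_1,\,e^{\epsilon_1}\delta}P'_\tau(x,\cdot),\qquad \epsilon_1=\frac{9B}n\sqrt{\log\frac e\delta\,\Big(H+\log\frac e\delta\Big)} .
\]
\end{theorem}

\begin{proof}
We may assume that $V$ and $V'$ are smooth. Indeed, they are $C^1$ limits of smooth potentials satisfying the same bounds, and the laws converge by Girsanov's theorem. Let $\psi=V'-V$. After adding a constant to $V'$, we have $|\psi|\le B/n$.

Fix a smooth $\varphi:\M\to(0,1]$. For $\lambda\in[0,1]$, let $p=p(\lambda)$, $g_u$, $w_u$, $\pi$ and $\LL$ be as in Lemma~\ref{lem:entropy} for the potential $V+\lambda\psi$, whose gradient is bounded by $G$. Put
\[
\Theta=\sqrt{\log(e/p)\,\big(H+\log(e/p)\big)}.
\]
Each of $p$, $\Psi(p)$ and $2\Psi(p/2)$ is at most $p\Theta$. We claim that
\begin{equation}\label{deriv}
|p'(\lambda)|\le\frac{9B}n\,p\,\Theta .
\end{equation}
The starting point is Duhamel's formula,
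\[
p'(\lambda)=-\int_0^\tau\!\!\int g_u\langle\nabla\psi,\nabla w_u\rangle\dd\pi\dd u .
\]
By the Cauchy--Schwarz inequality and~\eqref{e1}, an initial interval $[0,b]$ contributes at most $(2G/n)\,p\sqrt{b\log(1/p)}$ in absolute value. Since $G^2\tau_0=2B\le H$, this is at most $(2/n)\sqrt{b/\tau_0}\,p\Theta$. This proves~\eqref{deriv} when $\tau\le4\tau_0$.

Now let $\tau>4\tau_0$. The interval $[0,\tau_0]$ contributes at most $2p\Theta/n$. For $u\ge\tau_0$, integration by parts gives
\[
-\int g_u\langle\nabla\psi,\nabla w_u\rangle\dd\pi=\int\psi\langle\nabla g_u,\nabla w_u\rangle\dd\pi+\int\psi\,g_u\LL w_u\dd\pi .
\]
By~\eqref{e2}, the first term contributes at most $(B/n)p\Theta$. We split the time integral of the second term at $\tau/2$.

For $u\le\tau/2$ we have $\tau-u\ge2\tau_0$. Applying~\eqref{e3} at every point of $\M$ gives $|\LL w_u|\le(4/\tau)\Psi(w_u)$. Since $g_u\pi$ is a probability measure and $\Psi$ is concave, $\int g_u\Psi(w_u)\dd\pi\le\Psi(p)$. So $[\tau_0,\tau/2]$ contributes at most $2(B/n)p\Theta$.

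For $u\ge\tau/2$ we use the identity $g_u\LL w_u=w_u\LL g_u-\partial_u(g_uw_u)$. The total derivative contributes two boundary terms, each at most $(B/n)p$. For the other part, fix $u$ and put
\[
\varphi_\pm=\tfrac12\,w_u\,(1\pm n\psi/B),\qquad p_\pm=\int g_u\varphi_\pm\dd\pi .
\]
The functions $\varphi_\pm$ take values in $[0,1]$, and $p_++p_-=p$. By the symmetry of $\LL$, by~\eqref{e3} at time $u$, and by concavity,
\[
\Big|\int\psi\,w_u\LL g_u\dd\pi\Big|=\frac Bn\Big|\int g_u\,\LL(\varphi_+-\varphi_-)\dd\pi\Big|\le\frac Bn\cdot\frac2u\big(\Psi(p_+)+\Psi(p_-)\big)\le\frac Bn\cdot\frac4\tau\,p\Theta .
\]
Thus $[\tau/2,\tau]$ contributes at most $4(B/n)p\Theta$. The total is at most $(2+7B)p\Theta/n$, which proves~\eqref{deriv}.

By~\eqref{deriv}, the function $\lambda\mapsto\log\max\{p(\lambda),\delta\}$ is $\epsilon_1$-Lipschitz. Hence $p(1)\le e^{\epsilon_1}(p(0)+\delta)$, and the same holds with $0$ and $1$ exchanged.
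\end{proof}

\subsection{Privacy of PriRFed}

We compare the algorithm with the diffusion in the sense of $\approx_{\epsilon,\delta}$, so that the discretization error does not limit how small $\delta$ can be. Ganesh and Talwar~\cite{GT20} used privacy composition in a similar way for the Euclidean Langevin algorithm. For $\delta\in(0,1/2)$, put
\[
\Lambda_t=d+\log\frac{sK(t+1)}\delta,\qquad \mathcal E_T=A\Big(\sum_{t<T}\alpha_t^2\Lambda_t^6\Big)^{1/2}.
\]

\begin{lemma}\label{lem:disc}
Let $V=\beta f$ and $\tau=\sum_{t<T}K\alpha_t/\beta$. There is an absolute constant $C$ such that, if $C\mathcal E_T\le1$, then $\mathrm{Law}(x^{(T)})\approx_{C\mathcal E_T,\delta}P_\tau(x^{(0)},\cdot)$.
\end{lemma}

The proof is in Appendix~\ref{app:disc}. We can now state the main result.

\begin{theorem}[Privacy guarantee of PriRFed]\label{th:main}
Suppose that Assumptions~\ref{ass:M}, \ref{ass:f} and~\ref{ass:beta} hold. Run PriRFed with DP-RSGD or DP-RSVRG, with any $K\ge1$ and $1\le s\le N$. For $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C$, let
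\begin{equation}\label{new}
\epsilon'(T)=C\,\frac Bn\sqrt{\Big(B+\kappa R^2+\log\frac1\delta\Big)\log\frac1\delta}\ +\ C\mathcal E_T .
\end{equation}
\begin{enumerate}
\item If $\epsilon'(T)\le1$, then $x^{(T)}$ is $(\epsilon'(T),\delta)$-DP.
\item If $\alpha_t=\alpha$ is constant, the same statement holds with $\epsilon'(\min\{T,T_*\})$ in place of $\epsilon'(T)$, where
\[
T_*=\Big\lceil\frac\beta{K\alpha}\Big(\tau_0+\frac{e^B}{\lambda_1}\Big(H+\log\frac{20}\delta\Big)\Big)\Big\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ and $V'$ be the potentials $\beta f$ of two adjacent datasets. Their difference is $\beta(f(\cdot,z')-f(\cdot,z))/n$, so Theorem~\ref{th:diff} applies. Use that theorem, and Lemma~\ref{lem:disc} for each dataset, all with $\delta/20$ in place of $\delta$. This changes the logarithms by absolute factors only. By~\eqref{chain}, the two output laws are close with parameters $\epsilon'(T)$ and $e(2+e)\delta/20\le\delta$. This proves the first part.

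For the second part, let $T>T_*$ and condition on $x^{(T-T_*)}$. Lemma~\ref{lem:disc} compares the last $T_*$ rounds with the diffusion. By Lemma~\ref{lem:kernel}, the law of that diffusion is within $\delta/20$ of $\pi$ in total variation, whatever its starting point. The same holds for the second dataset and its Gibbs measure $\pi'$. The oscillation of $V'-V$ is at most $2B/n$, so $\pi\approx_{2B/n,0}\pi'$. Now apply~\eqref{chain}.
\end{proof}

By taking mixtures, the bounds also hold for a global iterate whose index is drawn uniformly from $\{1,\dots,T\}$.

To compare~\eqref{new} with~\eqref{old}, consider the schedule
\begin{equation}\label{sched}
\alpha_t=\alpha_0(t+1)^{-2/3},\qquad \alpha_0\le\frac1{nA\Lambda_0^3}.
\end{equation}
Then $\mathcal E_T=O(A\alpha_0\Lambda_0^3)=O(1/n)$, so the first term of~\eqref{new} dominates for every $T$. That term involves neither $T$, the dimension, nor $L_g$. In contrast, the local budget of round $t$ is proportional to $1/\sigma_t$, and hence to $\sqrt{\alpha_t}$. Composition therefore gives a budget that grows at least like $T^{1/6}$.

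For constant steps and fixed $\beta$, \eqref{old} grows at least like $\sqrt T$. The second term of our bound is instead of order $\sqrt\alpha$ up to logarithms, uniformly in $T$. Its coefficient contains $e^{B/2}$, a factor that the schedule~\eqref{sched} avoids.

\subsection{Optimality of the exponent}

The Gibbs measure has budget $2B/n$, so one may ask whether the additional factor $\sqrt B$ in~\eqref{new} is needed. It is, even without curvature.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c,B_0>0$ with the following property. Let $\M=(\mathbb R/2\pi\mathbb Z)^3$, and fix any $n,N,s,K,\beta,L_f$ with $B\ge B_0$. There are two smooth $L_f$-Lipschitz losses such that, for $\alpha_t=\alpha_0$ or $\alpha_t=\alpha_0(t+1)^{-2/3}$ with $\alpha_0$ sufficiently small, there is a number of rounds $T$ for which $x^{(T)}$ can be $(\epsilon,\delta)$-DP only if
\[
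\epsilon+\delta\ge c\min\{1,B^{3/2}/n\}.
\]
\end{theorem}

The construction, given in Appendix~\ref{app:lower}, guides the iterates along a long thin tube containing about $B$ low barriers. One record changes the height of every barrier by about $B/n$. This changes the number of barriers crossed by about $B^2/n$, while that number fluctuates only by about $\sqrt B$. The smoothness constant of these losses depends on $B$; it does not enter the first term of~\eqref{new}.

Thus, for fixed small $\epsilon$ and $\delta$, nonnegative Ricci curvature and small steps, $n=\Theta(B^{3/2})$ records are necessary and sufficient for privacy at every $T$ in the worst case.

\section{Convergence analysis}\label{sec:conv}

The steps~\eqref{sched} are not summable, and the algorithm keeps making progress. The next theorem allows $K>1$ together with $s>1$, a case that the convergence results of~\cite{HHJM24} do not cover. Its proof is in Appendix~\ref{app:conv}.

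\begin{theorem}[Nonconvex, any $K$ and $s$]\label{th:conv}
Suppose that $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\log^6(t+2)<\infty$. Then the law of $x^{(T)}$ converges in total variation to $\pi\propto e^{-\beta f}m$, uniformly in $x^{(0)}$. Moreover,
\[
\lim_{T\to\infty}\E f(x^{(T)})-\min f\le\frac{1+d\log B+\sqrt{d\kappa}\,R}\beta,\qquad \lim_{T\to\infty}\E\|\nabla f(x^{(T)})\|^2\le\frac{dL_g}\beta .
\]
\end{theorem}

For example, let $\kappa=0$, $\epsilon\le1$ and $n\epsilon\ge C\log^2(1/\delta)$. Use~\eqref{sched}, and choose $\beta$ so that $B=c\,(n\epsilon)^{2/3}\log^{-1/3}(1/\delta)$. The output is then $(\epsilon,\delta)$-DP for every $T$, and its limiting global excess risk is
\[
O\Big(\frac{L_fR\,d\,\log(n\epsilon)\log^{1/3}(1/\delta)}{(n\epsilon)^{2/3}}\Big).
\]
If only the limit had to be private, $B$ could be of order $n\epsilon$. Theorem~\ref{th:lower} shows that this choice is unsafe at intermediate times.

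Theorem~\ref{th:conv} also shows that the intermediate models must be hidden. It applies from any round onward, so a sufficiently sparse subsequence of the iterates is arbitrarily close in total variation to an independent sample from $\pi$. An infinite such sample distinguishes any two datasets whose objectives differ by more than a constant. Hence no accounting for the whole transcript can give a bounded budget in this setting.

\section{Conclusion}\label{sec:concl}

For nonconvex losses on a compact manifold, the model returned by PriRFed with small steps has a privacy loss that is bounded uniformly in the number of rounds. Under nonnegative Ricci curvature its worst-case order is $B^{3/2}/n$, up to logarithmic factors in $1/\delta$. We have not optimized the discretization term. It remains open whether that term can be made to decrease with $n$, and whether the result extends to active clipping, which destroys the gradient structure of the drift.

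\appendix

\section{Proofs for Section~\ref{sec:priv}}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

Let $Q$ be the transition kernel of one round with step size $\alpha$, and put $h=K\alpha/\beta$. By~\eqref{const},
\begin{equation}\label{Aalpha}
A\alpha=h\big(s^2K(\beta L_g+r_0^{-2})+G^2\big).
\end{equation}
Let $S_h(x,\cdot)$ be the law of the Euler step $\Exp_x(-h\nabla V(x)+\sqrt{2h}\,\xi)$, where $\xi$ is standard Gaussian.

\begin{lemma}\label{lem:round}
Let $\delta\in(0,1/2)$ and $\Lambda=d+\log(sK/\delta)$. There is an absolute constant $C$ such that, if $\epsilon=CA\alpha\Lambda^2\le1$, then $Q(x,\cdot)\approx_{\epsilon,\delta}S_h(x,\cdot)$ for all $x$.
\end{lemma}

\begin{proof}
Let $\gamma=c\delta/(sK)$ for a small absolute constant $c$, and put $\omega=\sqrt d+\sqrt{2\log(1/\gamma)}=O(\sqrt\Lambda)$. A standard Gaussian vector has norm above $\omega$ with probability at most $\gamma$. Set
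\[
\nu=\alpha\sigma=\sqrt{2sh/K},\qquad r=4\omega\nu\sqrt K,\qquad \theta=(r/r_0)^2=32\,\omega^2sh/r_0^2 .
\]
For large $C$, the hypothesis gives $\theta\le1/2$ and $hG^2\le1/9$. In particular $3K\alpha L_f=3hG\le\nu\sqrt K$.

\emph{Step 1: one local step.} Condition on the sampled agents and on all sampled record indices. Write $u_{i,k}=\Exp_x^{-1}(y_{i,k})$. Suppose that the iterates of agent $i$ up to $u=u_{i,k}$ have norm at most $r$. Then
\[
u_{i,k+1}=u+J(v),\qquad J(v)=F_x(u,v)-u,\qquad v\sim\mathcal N(a,\nu^2I),\qquad a=-\alpha\Gamma_{y_{i,k}}^xg_{i,k},
\]
and $\|a\|\le\nu$ by~\eqref{local}.

Let $\mathcal B$ be the ball of radius $4\omega\nu\le r$ about the origin. Then $v\in\frac12\mathcal B$ with probability at least $1-\gamma$. By~\eqref{r0}, $J(0)=0$ and $\|\mathrm DJ-I\|\le\theta$ on $\mathcal B$. So $J$ is injective on $\mathcal B$, and $J(\mathcal B)\supset\frac12\mathcal B$ by the contraction principle. If $\phi$ is the density of $v$, then on $\mathcal B$,
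\[
\Big|\log\frac{\phi(J(v))\det\mathrm DJ(v)}{\phi(v)}\Big|\le\frac{\theta\|v\|\,(2\|v-a\|+\theta\|v\|)}{2\nu^2}+2d\theta\le26\,\theta\omega^2 .
\]
A change of variables shows that the laws of $J(v)$ and $v$ are $(26\theta\omega^2,\gamma)$-close.

Next, $\|a+\alpha\bar g_{i,k}\|/\nu\le\mu:=20\,\omega\alpha L_g\sqrt K\le1$ by~\eqref{local}. Two Gaussians with identity covariance and means at distance at most $\mu$ are $(\mu^2/2+\mu\omega,\gamma)$-close. By~\eqref{chain}, the conditional law of $u_{i,k+1}$ is therefore close to
\begin{equation}\label{walk}
\mathcal N(u_{i,k}-\alpha\bar g_{i,k},\ \nu^2I),
\end{equation}
with parameters $O(\theta\omega^2+\omega^2\alpha L_g\sqrt K)$ and $O(\gamma)$.

\emph{Step 2: all local steps.} Consider the $s$ Gaussian walks with transitions~\eqref{walk}. With probability at least $1-sK\gamma$, all their points have norm at most $K\alpha L_f+\omega\nu\sqrt K\le r$.

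Define a hybrid process that follows the true transitions until some point has norm above $r$, and follows~\eqref{walk} afterwards. By Step~1 and Theorem~\ref{th:comp} over the $sK$ steps, the hybrid process and the walks are close with parameters $O(A\alpha\omega^4)$ and $O(sK\gamma)$. In particular, the hybrid process leaves the ball of radius $r$ with probability $O(sK\gamma)$. It agrees with the true process until then, so their total variation distance is $O(sK\gamma)$.

\emph{Step 3: aggregation and sampling.} The average of the endpoints of the walks has the law of
\[
-h\nabla V(x)+\sqrt{2h}\,(\xi+\eta),\qquad \eta=\sqrt{h/2}\,\Big(\nabla V(x)-\frac\beta{sK}\sum_{i\in\mathcal S_t}\sum_{k<K}\bar g_{i,k}\Big),
\]
where $\xi$ is standard Gaussian. Now remove the conditioning. The vector $\eta$ is independent of $\xi$, and~\eqref{local} gives $\E\eta=0$ and $\|\eta\|\le\sqrt{2h}\,G\le1$. The ratio of the densities of $\xi+\eta$ and $\xi$ at a point $w$ is $\E\exp(\langle\eta,w\rangle-\|\eta\|^2/2)$. By Jensen's inequality and Hoeffding's lemma, it lies between $e^{-hG^2}$ and $e^{hG^2\|w\|^2}$. Under either law, $\|w\|\le2\omega$ with probability at least $1-\gamma$. So the two laws are $(4hG^2\omega^2,\gamma)$-close.

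Apply $\Exp_x$ and combine these comparisons by~\eqref{chain}. In view of~\eqref{Aalpha}, the resulting parameters are $O(A\alpha\Lambda^2)$ and $O(sK\gamma)\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We first compare $Q$ with $P_h$. Let $h_j=2^{-j}h$. Two Euler steps of length $h_{j+1}$ form one round of DP-RSGD with $s=1$, $K=2$ and the single loss $f$. Lemma~\ref{lem:round} and~\eqref{Aalpha} therefore show that $S_{h_j}(x,\cdot)$ and $S^2_{h_{j+1}}(x,\cdot)$ are close, for all $x$, with parameters
\[
O\big(A\alpha\,2^{-j}(\Lambda+j)^2\big)\qquad\text{and}\qquad 4^{-j}\delta/100 .
\]
Compose $2^j$ such steps by Theorem~\ref{th:comp}, with $\hat\delta=2^{-j}\delta/100$. Then $S_{h_j}^{2^j}(x,\cdot)$ and $S_{h_{j+1}}^{2^{j+1}}(x,\cdot)$ are close with parameters
\[
O\big(A\alpha\,2^{-j/2}(\Lambda+j)^{5/2}\big)\qquad\text{and}\qquad 2^{-j}\delta/50 .
\]
The first parameters sum to $O(A\alpha\Lambda^{5/2})$. All the required smallness conditions hold when $A\alpha\Lambda^{5/2}$ is below an absolute constant.

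For smooth $\varphi$, Taylor's formula gives $(S_b\varphi-\varphi)/b\to\LL\varphi$ uniformly as $b\to0$. The manifold is compact, and the martingale problem for $\LL$ is well posed because its drift is Lipschitz. By the standard convergence theorem for Markov chains~\cite[Section~4.8]{EK86}, $S_{h_j}^{2^j}(x,\cdot)$ converges weakly to $P_h(x,\cdot)$. Apply Lemma~\ref{lem:round} to $Q$ with $\delta/10$, use~\eqref{chain}, and pass to the weak limit. This yields
\[
Q(x,\cdot)\approx_{O(A\alpha\Lambda^{5/2}),\,\delta}P_h(x,\cdot)\qquad\text{for all }x .
\]

Use this in round $t$ with $\delta/(4(t+1)^2)$ in place of $\delta$. The first parameter becomes $O(A\alpha_t\Lambda_t^{5/2})$. Finally, compose the rounds by Theorem~\ref{th:comp} with $\hat\delta=\delta/2$, noting that $\log(2/\delta)\le\Lambda_t$ for every $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

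\begin{proof}
By translation we may take $x^{(0)}=0$. Define $q$ by $14q^2=\beta L_f$. Since $R=\pi\sqrt3$, we have $q=\Theta(\sqrt B)$, and we may assume that $q$ is large.

\emph{Step 1: a long tube.} Let $v=(1,q^{-1},q^{-2})$, and consider the points
\[
\zeta v+y\in\mathbb R^3,\qquad |\zeta|<\tfrac32q^2,\quad y\perp v,\quad\|y\|<\frac1{4q}.
\]
Take two of them whose images in the torus are at distance $\varrho$. The images of $\zeta v$ and $\zeta'v$ are then at distance at most $\varrho+1/(2q)$.

Suppose first that $\varrho\le1/(2q)$. Since $|\zeta-\zeta'|/q^2<\pi$, the third coordinate gives $|\zeta-\zeta'|\le q$. The second coordinate then gives $|\zeta-\zeta'|\le1$. So the two points are at Euclidean distance less than $\pi$, and this distance equals $\varrho$. In particular, the tube embeds in the torus.

Suppose next that $\varrho>1/(2q)$. The third and first coordinates give $|\zeta-\zeta'|\le2q^2\varrho$ and $|\cos\zeta-\cos\zeta'|\le2\varrho$. Also $\big|\|y\|^2-\|y'\|^2\big|\le\varrho/q$.

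It follows that the functions
\[
U=-\zeta+q^3\|y\|^2\qquad\text{and}\qquad\chi=\cos\zeta
\]
are Lipschitz on the tube for the distance of the torus, with constants $3q^2$ and $2$. Extend them by McShane's theorem. Then mollify them, using a cutoff function to leave them unchanged on the inner tube $\{|\zeta|\le q^2,\ \|y\|\le1/(8q)\}$. For a sufficiently fine mollifier, the Lipschitz constants at most double. Define two records by
\[
\beta f(\cdot,z_0)=U+\chi,\qquad\beta f(\cdot,z_1)=U+\big(1+\min\{q^2,n\}\big)\chi .
\]
Both losses are smooth and $L_f$-Lipschitz. A dataset with $k$ copies of $z_1$ and $n-k$ copies of $z_0$ has potential $U+a\chi$, where $a=1+k\min\{q^2,n\}/n$.

\emph{Step 2: the diffusion stays in the tube.} Let $a\in[1,3]$, and run the diffusion for time $\tau=\|v\|^2\vartheta$, where $\vartheta\in[q^2/16,q^2/8]$. Until it leaves the inner tube, its coordinates decouple. The transverse coordinate is a planar Ornstein--Uhlenbeck process with generator $\Delta-2q^3\langle y,\nabla\rangle$. This generator maps $e^{q^3\|y\|^2/2}$ to
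\[
q^3(2-q^3\|y\|^2)\,e^{q^3\|y\|^2/2}\le2q^3 .
\]
By optional stopping, $\|y\|$ reaches $1/(8q)$ before time $\tau$ with probability at most $(1+2q^3\tau)e^{-q/128}$.

After dividing time by $\|v\|^2$, the longitudinal coordinate solves
\[
\mathrm d\zeta_u=(1+a\sin\zeta_u)\dd u+\sqrt2\dd W_u .
\]
Its drift is at most $4$ in absolute value, so $|\zeta_u|\le q^2/2+\sqrt2\,|W_u|$ for $u\le\vartheta$. For large $q$, the diffusion therefore stays in the inner tube with probability at least $0.95$.

\emph{Step 3: the speed reveals $a$.} We use the classical computation for a tilted periodic potential~\cite[Chapter~11]{Ris89}. Define $w$ by $w(0)=0$ and
\[
w'(\zeta)=\int_0^\infty e^{-r+a(\cos\zeta-\cos(\zeta-r))}\dd r .
\]
Then $w''+(1+a\sin\zeta)w'=1$. The function $w'$ is periodic and bounded by $e^6$. Its mean over a period is
\[
M(a)=\int_0^\infty e^{-r}I_0\big(2a\sin(r/2)\big)\dd r,
\]
where $I_0$ is the modified Bessel function. Hence $w(\zeta)=M(a)\zeta+O(1)$, and $w(\zeta_u)-u$ is a martingale with variance $O(u)$. By Chebyshev's inequality there is an absolute constant $C_1$ such that
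\[
|\zeta_\vartheta-\vartheta/M(a)|\le C_1q\qquad\text{with probability at least }0.95 .
\]
The function $M$ is a power series in $a^2$ with positive coefficients. Therefore $1/M(1)-1/M(a)\ge c(a-1)$ on $[1,3]$.

Take $k=\lceil C_2n/q^3\rceil$ for a large absolute constant $C_2$. For $q\ge C_2$ we have $k\le n$, and the corresponding $a$ satisfies $C_2/q\le a-1\le2$. The centers $\vartheta/M(1)$ and $\vartheta/M(a)$ then differ by more than $2C_1q$. So the diffusions of the datasets with $0$ and $k$ copies of $z_1$ have laws at total variation distance at least $0.8$ at time $\tau$.

\emph{Step 4: the algorithm.} Let $T$ be the first index with $\sum_{t<T}K\alpha_t/\beta\ge\|v\|^2q^2/16$. For small $\alpha_0$, this time lies in the range of Step~2. For both schedules, $\mathcal E_T\to0$ as $\alpha_0\to0$. By Lemma~\ref{lem:disc} with $\delta=0.01$, the two output laws of PriRFed are at total variation distance at least $0.6$ once $\alpha_0$ is small. The two datasets are joined by $k$ replacements, so $(\epsilon,\delta)$-DP forces $k(\epsilon+\delta)\ge0.6$. Since $1/k\ge c\min\{1,B^{3/2}/n\}$, the theorem follows.
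\end{proof}

\section{Proofs for Section~\ref{sec:conv}}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Fix $\delta\in(0,1/2)$, and choose $T_1$ such that $CA(\sum_{t\ge T_1}\alpha_t^2\Lambda_t^6)^{1/2}\le\delta$. Apply Lemma~\ref{lem:disc} from round $T_1$ onward. Given $x^{(T_1)}$, the law of $x^{(T)}$ is within $2\delta$ in total variation of $P_\tau(x^{(T_1)},\cdot)$, where $\tau=\sum_{T_1\le t<T}K\alpha_t/\beta$ tends to infinity. By Lemma~\ref{lem:kernel}, the latter law converges to $\pi$ uniformly in its starting point. Since $\delta$ is arbitrary, the first claim follows.

It remains to bound the two expectations under $\pi$. The Gibbs measure minimizes $\beta\int f\dd\mu+\mathrm{KL}(\mu\,\|\,m)$ over probability measures $\mu$. Compare it with the uniform measure on the ball $\mathcal B$ of radius $R/B$ about a minimizer of $f$. This gives
\[
\beta\Big(\int f\dd\pi-\min f\Big)\le1+\log\frac1{m(\mathcal B)}\le1+d\log B+\sqrt{d\kappa}\,R,
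\]
where the last step is the Bishop--Gromov volume comparison. Finally, integration by parts gives $\beta\int\|\nabla f\|^2\dd\pi=\int\Delta f\dd\pi\le dL_g$.
\end{proof}

\begin{thebibliography}{HHJM24}
\small
\bibitem[AD23]{AD23} S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. Preprint, 2023.
\bibitem[AT22]{AT22} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BSA24]{BSA24} J.~Bok, W.~Su and J.~Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278.
\bibitem[CJMH26]{CJMH26} X.~Chang, Y.~Jiang, C.~Mostajeran and Q.~Hu. Geometric R\'enyi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761.
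\bibitem[CL25]{CL25} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. \emph{ICLR}, 2025.
\bibitem[CYS21]{CYS21} R.~Chourasia, J.~Ye and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. \emph{NeurIPS}, 2021.
\bibitem[EK86]{EK86} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem[FMTT18]{FMTT18} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem[F\"ol85]{Fol85} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}. Springer, 1985.
\bibitem[GT20]{GT20} A.~Ganesh and K.~Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. \emph{NeurIPS}, 2020.
\bibitem[HHJM24]{HHJM24} Z.~Huang, W.~Huang, P.~Jawanpuria and B.~Mishra. Federated learning on Riemannian manifolds with differential privacy. arXiv:2404.10029.
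\bibitem[HMJG22]{HMJG22} A.~Han, B.~Mishra, P.~Jawanpuria and J.~Gao. Differentially private Riemannian optimization. arXiv:2205.09494.
\bibitem[HWV+25]{HWV25} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. Preprint, 2025.
\bibitem[KOV17]{KOV17} P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem[LLQ20]{LLQ20} J.~Li, X.~Luo and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}, 2020.
\bibitem[LM22]{LM22} J.~Li and S.~Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[NBD22]{NBD22} M.~Noble, A.~Bellet and A.~Dieuleveut. Differentially private federated learning on heterogeneous data. \emph{AISTATS}, 2022.
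\bibitem[PBG+26]{PBG26} T.~Pautrel, F.~Bouchard, G.~Ginolhac, A.~Mian and A.~Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712.
\bibitem[Ris89]{Ris89} H.~Risken. \emph{The Fokker--Planck Equation}, second edition. Springer, 1989.
\bibitem[Sun+24]{Sun24} Y.~Sun et al. Convergent differential privacy analysis for general federated learning. arXiv:2408.15621.
\bibitem[UHJM23]{UHJM23} S.~Utpala, A.~Han, P.~Jawanpuria and B.~Mishra. Improved differentially private Riemannian optimization: fast sampling and variance reduction. \emph{TMLR}, 2023.
\bibitem[Wan97]{Wan97} F.-Y.~Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109, 1997.
\end{thebibliography}

\end{document}
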